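# Correlation-Free Standard Errors for High-Dimensional Time Dependent Linear Models with Knowledge Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Jia and Guo debias a transfer learning estimator and obtain its standard error from a banded estimate of the error autocovariance matrix. We ask whether the debiasing weights can instead be chosen so that the standard error for independent data is correct whatever the serial correlation. We give a convex program, followed by random rounding, that achieves this for every fixed causal error process with finite variance. The resulting intervals have root-$n$ length, are valid conditionally on the design, and allow long memory. Correctness that is uniform over all correlation structures is impossible at the root-$n$ rate, and we determine its price. If the variance formula must always hold within a factor $1\pm\eta$, the smallest variance under a Gaussian design condition is asymptotically an explicit constant times $n^{-1}\log(1/\eta)/\{\log\log(1/\eta)\}^2$. The proof rests on sharp asymptotics for the Gaussian width of the set of nearly flat polynomials.

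**Key words and phrases:** debiased estimator; flat polynomials; long memory; time series data; transfer learning

## 1. Introduction

In regressions on economic or environmental series, the standard error is often harder to obtain than the estimate. The problem is acute in transfer learning. Related studies can supply good coefficient estimates, but the serial correlation of the target errors must still be learned from a short target series.

Debiased inference for high-dimensional time series has been developed by Chernozhukov et al. (2021), Yuan and Guo (2022), Adamek et al. (2023) and Xia et al. (2024). Liu, Jia and Guo (to appear), henceforth LJG, extend it to transfer learning. They choose weights by a version of the program of Javanmard and Montanari (2014). Their variance is a quadratic form in the error autocovariance matrix, which they estimate by banding. All of these methods assume weakly dependent errors and need a bandwidth or block length.

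Three other lines of work are relevant.

1. In fixed dimension, Robinson and Hidalgo (1997) obtain root-$n$ inference under long-memory linear errors, and Robinson (1998) dispenses with smoothing. Hamadou et al. (2026) use random weights to handle ergodic data, at a rate slower than root-$n$.

2. Zhang et al. (2024) show that the ordinary $t$ statistic tolerates unknown error correlation when the design has independent rows and $o(\sqrt n)$ columns. This is the closest statistical result. Its validity holds on average over the design and, as they stress, can fail conditionally on it.

3. Filters of constant gain are classical protection against noise of unknown spectrum (Kassam and Poor, 1985). Polynomials of nearly constant modulus are constructed by Kahane (1980) and Bombieri and Bourgain (2009), and Erdélyi (2001) studies their phases. We know of no work determining how strongly such a polynomial can correlate with a random sequence.

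This paper uses the freedom in the weights of LJG to remove the autocovariance matrix from the variance. First, we characterize the weights that give the independent-data normal limit for every causal finite-variance error process. Second, we compute such weights for serially dependent designs with $p\gg n$, without sparsity of the inverse covariance. Third, and mainly, we find the exact asymptotic price of a variance formula that is uniformly correct.

Section 2 gives the method, and Section 3 treats a fixed error process. Section 4 solves the uniform problem, and Section 5 concludes. The proofs are in the Supplementary Material.

We write $|\cdot|_q$ for vector norms, $|\cdot|_F$ for the Frobenius norm, and $X_k$ for the $k$th column of $X$. Let $\mu$ be the uniform probability measure on $[0,\pi]$. The transform of a real sequence $a$ is $A(\omega)=\sum_ta_te^{\mathrm it\omega}$, so that $\int|A|^2d\mu=|a|_2^2$. Spectral densities are taken with respect to $\mu$. The constants $c,C>0$ may change between lines, and "w.h.p." means with probability tending to one.

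## 2. Model and Method

### 2.1 Target and auxiliary samples

The target sample is $y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_t^\top$ and $|\beta^*|_0\le s_0$. Auxiliary study $k$ follows a linear model with $n_k$ observations and coefficient $w^{(k)}$. The target is study $0$. Throughout, $p\to\infty$ and $\log p=o(n)$.

Given a pilot estimator $\hat\beta$ and weights $a\in\mathbb R^n$, put $\hat\beta_j(a)=\hat\beta_j+a^\top(y-X\hat\beta)$. LJG take $a=X\hat\Theta_j/n$, where $\hat\Theta_j$ solves their program. For any $a$,
$$\hat\beta_j(a)-\beta_j^*=a^\top\epsilon-(X^\top a-e_j)^\top(\hat\beta-\beta^*).\tag{2.1}$$
Fix a sufficiently large constant $c_b$, and call $a$ *balanced* if
$$|X^\top a-e_j|_\infty\le c_b\sqrt{\log p}\,|a|_2 .$$
When $|a|_2\asymp n^{-1/2}$, this is the usual debiasing constraint. We study the statistic that ignores serial correlation:
$$T(a)=\frac{\hat\beta_j(a)-\beta_j^*}{\hat\sigma|a|_2},\qquad \hat\sigma^2=\frac1n|y-X\hat\beta|_2^2 .$$
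We call it *conditionally normal* if $\sup_x|\mathbb P(T(a)\le x\mid X,a)-\Phi(x)|\to0$ in probability.

### 2.2 Assumptions on the design, errors and pilot

**Condition 1.** (i) $\mathrm E\exp\{\operatorname{tr}(U^\top X)\}\le\exp(C_0|U|_F^2)$ for all $U\in\mathbb R^{n\times p}$.

(ii) W.h.p., for all $\theta\in\mathbb R^p$,
$$\Big\{\sum_{n/4<t\le3n/4}(x_t^\top\theta)^2\Big\}^{1/2}\ge c_0\sqrt n|\theta|_2-C_0\sqrt{\log p}\,|\theta|_1 .$$

**Condition 2.** The errors are independent of $X$, and $\epsilon_t=g(\ldots,\xi_{t-1},\xi_t)$ with i.i.d. $\xi_t$. Their law does not depend on $n$, and they have mean zero and variance $\sigma^2\in(0,\infty)$.

**Condition 3.** $\sqrt{\log p}\,|\hat\beta-\beta^*|_1=o_{\mathbb P}(1)$.

Condition 1(ii) is a restricted eigenvalue bound. Condition 1 holds for centered stationary Gaussian designs whose spectral density matrices have eigenvalues bounded away from zero and infinity. Part (i) is then immediate, and (ii) follows from Proposition 2.4 of Basu and Michailidis (2015) and Lemma 12 of Loh and Wainwright (2012).

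Our design assumption requires lighter tails than that of LJG. Condition 2 is their error model with all conditions on functional dependence and higher moments removed. Condition 3 is verified in Proposition 1.

The last condition is used for exact constants and for attaining the uniform bound.

**Condition 4.** $X_j=X_{-j}\gamma+r$ with $|\gamma|_2\le C$. The series $r_t$ is centered, stationary, Gaussian and independent of $X_{-j}$. Its spectral density $f$ is fixed, continuous and positive.

This covers Gaussian designs with $\operatorname{Cov}(x_s,x_t)=\varrho^{|s-t|}\Sigma$, where $\Sigma$ is well conditioned and $(\Sigma^{-1})_{jj}$ is fixed. The target design in simulation setting (a) of LJG is an example. Define
$$V_f=\Big(\int\sqrt f\,d\mu\Big)^{-2}.$$

### 2.3 Debiasing with weights of constant gain

Fix $\kappa\in(0,1/4]$, and set $N=\lceil(1-\kappa)n\rceil$ and $K=n-N$. Define the taper
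$$d_t=\begin{cases}\sin\{\pi t/(2K)\},&0\le t\le K,\\ 1,&K\le t\le N,\\ \cos\{\pi(t-N)/(2K)\},&N\le t\le n,\end{cases}$$
with $d_t=0$ elsewhere. Let $(Wv)_t=d_tv_{t\bmod N}$. Since $\sum_kd_{t+kN}^2=1$, the map $W:\mathbb R^N\to\mathbb R^n$ is an isometry. With $F$ the unitary discrete Fourier transform of length $N$, set
$$\mathcal V=\{v\in\mathbb R^N:\ |Fv|_\infty\le1,\ |v|_\infty\le N^{1/4}\}.$$
The second constraint corresponds to the time-domain bound of LJG. The first is its counterpart in frequency.

**Algorithm 1: Correlation-Free Debiasing**

*Input:* $(X,y)$, a pilot $\hat\beta$, and $\lambda=c_\lambda\sqrt{\log p/n}$ with $c_\lambda$ sufficiently large.

*Step 1.* Minimize $s\ge0$ subject to $v\in\mathcal V$ and $|sX^\top Wv-e_j|_\infty\le\lambda$. This is a second-order cone program in $(s,sv)$. Denote a solution by $(\hat s,\hat v)$.

*Step 2.* Independently for $0\le k\le N/2$, draw $(F\tilde v)_k$ with modulus one and mean $(F\hat v)_k$. For $k\in\{0,N/2\}$, use the values $\pm1$. Otherwise, if $(F\hat v)_k=be^{\mathrm i\phi}$, use $e^{\mathrm i(\phi\pm\arccos b)}$ with a fair sign. Complete $F\tilde v$ by conjugate symmetry.

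*Step 3.* Set $\hat a=\hat sW\tilde v$, and report $\hat\beta_j(\hat a)\pm z_{\alpha/2}\hat\sigma|\hat a|_2$.

## 3. Theoretical results

### 3.1 Weights that are valid for every error process

**Theorem 1.** *Let $a_n\in\mathbb R^n$ be deterministic unit vectors. Then $a_n^\top\epsilon\xrightarrow{D}N(0,\sigma^2)$ for every error process in Condition 2 if and only if*

*(a) $\sup_n\sup_\omega|A_n(\omega)|<\infty$;*

*(b) $\sum_ta_{n,t}a_{n,t+l}\to0$ for each $l\ge1$;*

*(c) $|a_n|_\infty\to0$.*

Peligrad and Utev (1997) treat general weights under dependence conditions. Peligrad and Wu (2010) need no rate of dependence for Fourier weights at almost every frequency. In Theorem 1, property (a) takes the place of a dependence condition.

Least squares weights fail (a) even for a single white Gaussian regressor. The largest ordinate of its periodogram is a maximum of about $n/2$ independent exponential variables.

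### 3.2 A feasible test statistic

**Theorem 2.** *Assume Conditions 1–3.*

*(i) W.h.p., Step 1 is feasible, $\hat a$ is balanced and $n|\hat a|_2^2\le C$. The statistic $T(\hat a)$ is conditionally normal.*

*(ii) Under Condition 4,*
$$n|\hat a|_2^2\le\frac{4V_f}{\pi(1-\kappa)}+o_{\mathbb P}(1).$$
*Suppose also that $(1+|\gamma|_1)^2\log p=o(n)$. Then any balanced weights for which $a/|a|_2$ satisfies (b) in probability have $n|a|_2^2\ge V_f-o_{\mathbb P}(1)$.*

For small $\kappa$, the interval is thus at most about 13% longer than this lower bound. When $r$ is white, $V_f$ is the usual variance factor $(\Sigma^{-1})_{jj}$.

The pilot also needs no dependence condition on the errors.

**Proposition 1.** *Let the target and some study $k\ge0$ satisfy Conditions 1 and 2, each with its own sample size. Suppose that $|\beta^*-w^{(k)}|_1\le h$, $h\sqrt{\log p}\to0$ and $s_0\log p=o(\sqrt{n_k})$. Let $\hat w$ be the Lasso on study $k$ with penalty $C\sqrt{\log p/n_k}$. Let $\hat\delta$ be the Lasso of $y-X\hat w$ on $X$ with penalty $C\sqrt{\log p/n}$. For large $C$, both $\hat w$ and $\hat w+\hat\delta$ satisfy Condition 3.*

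Here $\hat w+\hat\delta$ is the two-step estimator of LJG run with one informative source.

## 4. The price of uniformity

Theorem 2 fixes the error law before letting $n\to\infty$. We now require accuracy for all error laws at once. Call $a$ *$\eta$-flat* if
$$(1-\eta)|a|_2^2\le a^\top\Gamma a\le(1+\eta)|a|_2^2$$
for every $n\times n$ stationary autocorrelation matrix $\Gamma$. By the spectral representation, this is equivalent to
$$\sup_\omega\big||A(\omega)|^2/|a|_2^2-1\big|\le\eta .$$
The definition is unchanged if $\Gamma$ ranges only over stable AR(2) processes, whose spectral measures approximate every point mass on $[0,\pi]$.

Let $\eta=\eta_n\to0$, and write
$$L=\log(1/\eta),\qquad \ell=\log L,\qquad H=\frac{n\ell^2}{2L}.$$
We assume $L\le n^{1/7}$, which includes every polynomially small tolerance. Let $\mathcal P$ be the set of $\eta$-flat unit vectors in $\mathbb R^n$, and let $\mathcal P'=\{a\in\mathcal P:|a|_\infty\le\ell^{-1/4}\}$.

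**Theorem 3.** *For $r$ as in Condition 4, both $\max_{a\in\mathcal P}a^\top r$ and $\max_{a\in\mathcal P'}a^\top r$ equal*
$$\{1+o_{\mathbb P}(1)\}\,\sqrt n\;\frac{\log\log(1/\eta)}{\sqrt{\log(1/\eta)}}\int\sqrt f\,d\mu .$$

Two facts explain this rate. Flatness keeps the zeros of $\sum a_tz^t$ at distance about $L/n$ from the unit circle. The phase is therefore analytic, which leaves about $e^H$ distinguishable polynomials. Conversely, a suitable family of analytic phases correlates with $r$ as well as $e^H$ independent choices would.

Let $V_n(\eta)$ be the minimum of $n|a|_2^2$ over balanced $\eta$-flat weights.

**Theorem 4.** *Assume Condition 1(i).*

*(i) If $\log p=o(H)$, then $V_n(\eta)\ge cL/\ell^2$ w.h.p.*

*(ii) If Condition 4 holds and $(1+|\gamma|_1)^2\log p=o(H)$, then*
$$V_n(\eta)=\{V_f+o_{\mathbb P}(1)\}\,\frac{\log(1/\eta)}{\{\log\log(1/\eta)\}^2}.$$
*The same formula holds for $n|\tilde a|_2^2$, where $\tilde a$ is a minimizer under the added constraint $|a|_\infty\le\ell^{-1/4}|a|_2$.*

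*(iii) In the setting of (ii), $T(\tilde a)$ is conditionally normal under Conditions 2 and 3. Condition 2 may be replaced by $\epsilon\mid X\sim N(0,\sigma^2\Gamma_n)$, for any stationary autocorrelation matrices with $|\Gamma_n|_F=o_{\mathbb P}(n)$. These matrices may depend on $n$ and $X$.*

**Remark 1.** Since $V_n$ is monotone in $\eta$, part (i) shows that root-$n$ balanced weights are never $o(1)$-flat. A one-sided guarantee is cheaper. Algorithm 1 satisfies (a), so $\sup_\Gamma n\hat a^\top\Gamma\hat a\le C$ w.h.p.

**Remark 2.** For one standard white Gaussian regressor and $\sigma=1$, the worst-case conditional variance of least squares is at least $\{1+o_{\mathbb P}(1)\}(\log n)/n$. Theorem 3 with $\eta=1/n$ gives an unbiased estimator whose variance is the same under all stationary correlations, up to a factor $1\pm1/n$. That variance is only $\{1+o_{\mathbb P}(1)\}\log n/\{n(\log\log n)^2\}$.

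## 5. Conclusion

Debiased inference does not require an estimate of the error autocovariance matrix. For each fixed causal error process, the independent-data standard error becomes valid at a constant cost in variance. Uniform accuracy within $1\pm\eta$ costs a factor of order $\log(1/\eta)/\{\log\log(1/\eta)\}^2$, with exact constant $V_f$ under Condition 4.

These results are asymptotic, and we make no claims about small samples. Algorithm 1 is a convex program followed by rounding, whereas $\tilde a$ solves a nonconvex problem. We do not know whether the constant in Theorem 4 can be attained in polynomial time.

## Supplementary Material

Throughout, $n$ is sufficiently large.

### S1. Preliminary facts

Condition 1(i) and a net of the unit sphere give $\max_k|X_k|_2\le C\sqrt n$ w.h.p. Under Condition 3, it follows that $|X(\hat\beta-\beta^*)|_2=o_{\mathbb P}(\sqrt n)$. Hence, if $a$ is balanced w.h.p. and $|\epsilon|_2^2/n\to\sigma^2$ in probability, (2.1) gives
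$$T(a)=\{1+o_{\mathbb P}(1)\}\frac{a^\top\epsilon}{\sigma|a|_2}+o_{\mathbb P}(1).\tag{S.1}$$
Under Condition 2, the convergence of $|\epsilon|_2^2/n$ is the ergodic theorem.

Under Condition 4, every balanced $a$ satisfies
$$1\le a^\top r+c_b(1+|\gamma|_1)\sqrt{\log p}\,|a|_2.\tag{S.2}$$
Conversely, let $a$ be a function of $r$ with $a^\top r=1$. The entries of $X^\top a-e_j$ are $a^\top X_k$ for $k\ne j$, and $a^\top X_{-j}\gamma$. Given $r$, each is sub-Gaussian with scale $C|a|_2$. Thus, w.h.p.,
$$|X^\top a-e_j|_\infty\le C\sqrt{\log p}\,|a|_2.\tag{S.3}$$

### S2. Proofs of Theorem 1 and Proposition 1

*Sufficiency in Theorem 1.* Approximate $g$ within $\delta$ in $L^2$ by a bounded centered function of finitely many innovations, and call the resulting process $\epsilon'$. The spectral measure of $\epsilon-\epsilon'$ has mass at most $\delta^2$. By (a), $\operatorname{Var}\{a_n^\top(\epsilon-\epsilon')\}\le C\delta^2$.

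By (b), $\operatorname{Var}(a_n^\top\epsilon')\to\operatorname{Var}(\epsilon_0')$. By (c), $\sum_t\mathrm E|a_{n,t}\epsilon_t'|^3\to0$. Lyapunov's theorem for arrays with a fixed range of dependence (Chen and Shao, 2004) shows that $a_n^\top\epsilon'$ is asymptotically normal. Now let $\delta\to0$.

*Necessity.* For integrable $\phi\ge0$, the Gaussian process with spectral density $1+\phi$ is a causal linear process. Convergence in law forces $\sup_n\int|A_n|^2\phi\,d\mu<\infty$, and the uniform boundedness principle gives (a). The Gaussian process $\xi_t+\xi_{t-l}$ gives (b). For Rademacher errors, the characteristic function of $a_n^\top\epsilon$ vanishes at $\pi/(2|a_n|_\infty)$, which gives (c). ∎

*Proof of Proposition 1.* This is the standard Lasso argument, applied conditionally on the errors. In each study, Condition 1(i) gives $|X^\top\epsilon|_\infty\le C\sqrt{\log p}\,|\epsilon|_2$ w.h.p. Hence each penalty is at least twice the maximal score.

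Let $\Delta=\hat w-w^{(k)}$, let $\lambda_k$ be its penalty, and let $S$ be the support of $\beta^*$. The basic inequality gives
$$|X^{(k)}\Delta|_2^2/(2n_k)\le\lambda_k(2|\Delta_S|_1+2h-|\Delta|_1/2).$$
Either $|\Delta|_1\le8h$, or $|\Delta|_1\le8|\Delta_S|_1\le8\sqrt{s_0}|\Delta|_2$. In the second case, Condition 1(ii) yields $|\Delta|_2\le C\sqrt{s_0}\lambda_k$. Therefore $|\hat w-\beta^*|_1\le C(s_0\lambda_k+h)$.

With $\delta^*=\beta^*-\hat w$, the basic inequality for the second step gives $|\hat\delta|_1\le|\hat\delta-\delta^*|_1/2+|\delta^*|_1$. Hence $|\hat\delta-\delta^*|_1\le4|\delta^*|_1$. ∎

### S3. Proof of Theorem 2

*Feasibility.* We use an uncertainty principle in the manner of Lyubarskii and Vershynin (2010). The support function of $\mathcal V$ is
$$\chi(z)=\min_{z_1+z_2=z}\{|Fz_1|_1+N^{1/4}|z_2|_1\}.$$
Let $q=\lceil\delta n\rceil$ for a small fixed $\delta$. Keep the $q$ largest entries of $z_2$, and the $q$ largest entries of $Fz_1$ together with their conjugates. This places $z$ within $\chi(z)/\sqrt q$ of one of at most $\binom Nq^2$ fixed subspaces $E$, each of dimension at most $3q$. With $P_E$ the orthogonal projection,
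$$|z|_2\le\max_E|P_Ez|_2+\chi(z)/\sqrt q.\tag{S.4}$$

Put $Z=W^\top X$ and $k=\lceil q/\log p\rceil$. Apply Condition 1(i), with a union bound over the subspaces $E$, supports of size at most $k$, and $1/4$-nets. W.h.p., $|P_EZ\theta|_2\le C\sqrt{n\delta\log(e/\delta)}$ for all $E$ and all $k$-sparse unit vectors $\theta$. Splitting a general $\theta$ into sorted blocks of size $k$ gives
$$\max_E|P_EZ\theta|_2\le C\sqrt{n\delta\log(e/\delta)}\,(|\theta|_2+|\theta|_1/\sqrt k).$$

The rows in Condition 1(ii) are also rows of $Z$. For small $\delta$, (S.4) therefore yields
$$\chi(Z\theta)\ge c_1n|\theta|_2-C\sqrt{n\log p}\,|\theta|_1 .$$
With $s=1/(c_1n)$, the minimax theorem gives
$$\min_{v\in\mathcal V}|sZ^\top v-e_j|_\infty=\max_{|\theta|_1\le1}\{\theta_j-s\chi(Z\theta)\}\le\lambda .$$
Thus $|\hat a|_2=\hat s\sqrt N\le C/\sqrt n$. The $j$th constraint gives $1-\lambda\le\hat s\sqrt N|X_j|_2$, so also $|\hat a|_2\ge c/\sqrt n$.

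*Rounding.* By Hoeffding's inequality in the Fourier coordinates, $z^\top(\tilde v-\hat v)$ is sub-Gaussian given $X$, with scale $C|z|_2$. Taking for $z$ the columns of $Z$ shows that $\hat a$ is balanced w.h.p. Taking coordinate vectors gives $|\tilde v|_\infty\le2N^{1/4}$ w.h.p. Since $|\tilde v|_2=\sqrt N$, this proves (c) for $\hat a/|\hat a|_2$.

*Properties (a) and (b).* The absolute second differences of $d$ sum to $O(1/n)$. Its transform therefore satisfies $|D(x)|\le\min\{n,C/(nx^2)\}$ on $[-\pi,\pi]$. Consequently
$$|\hat A(\omega)|/|\hat a|_2\le N^{-1}\sum_{k=0}^{N-1}|D(\omega-2\pi k/N)|\le C,$$
which is (a). Next,
$$\sum_kd_{t+kN}d_{t+l+kN}=1-\tfrac12\sum_k(d_{t+l+kN}-d_{t+kN})^2=1+O(l^2/n^2).$$
So, for every $v$,
$$\sum_t(Wv)_t(Wv)_{t+l}=\sum_{t\bmod N}v_tv_{t+l}+O(l^2/n^2)|v|_2^2.\tag{S.5}$$
For $v=\tilde v$ and $0<l<N$, the circular sum vanishes because all entries of $F\tilde v$ have modulus one. This is (b). Applying Theorem 1 conditionally, along almost surely convergent subsequences, and then (S.1) proves part (i).

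*Part (ii).* Let $\Omega=\operatorname{Cov}(W^\top r)$, and let $\Omega_0$ be the circulant matrix with eigenvalues $f(2\pi k/N)$. By (S.5) and uniform approximation of $f$ by trigonometric polynomials, $\Omega-\Omega_0\to0$ in operator norm. Thus $z=\Omega_0^{1/2}\Omega^{-1/2}W^\top r$ satisfies $|z-W^\top r|_2=o_{\mathbb P}(\sqrt n)$.

The variables $(Fz)_k$, $0<k<N/2$, are independent circular Gaussians. Define $v$ by $(Fv)_k=(Fz)_k/|(Fz)_k|$ for all $k$. Hoeffding's inequality gives $v\in\mathcal V$ w.h.p., and
$$v^\top W^\top r=|Fz|_1+o_{\mathbb P}(n)=\frac{\sqrt\pi}2N\int\sqrt f\,d\mu+o_{\mathbb P}(n).$$
By (S.3), $v$ and $s=1/(v^\top W^\top r)$ are feasible w.h.p. The upper bound follows from $n|\hat a|_2^2\le nNs^2$.

For the lower bound, let $R$ be the transform of $(r_1,\ldots,r_n)$. Property (b) and consistency of the sample autocovariances of $r$ give
$$(a^\top r)^2\le\int|A|^2f^{1/2}d\mu\int|R|^2f^{-1/2}d\mu=n|a|_2^2\{V_f^{-1}+o_{\mathbb P}(1)\}.$$
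Now use (S.2). ∎

### S4. Proof of Theorem 3: upper bound

The map $a\mapsto A$ identifies real $\ell^2(\mathbb Z)$ with complex-valued $L^2(\mu)$, regarded as a real Hilbert space. Define $G(A)=\sum_{t\in\mathbb Z}a_tr_t$. Then
$$\operatorname{Cov}\{G(A_1),G(A_2)\}=\operatorname{Re}\int A_1\overline{A_2}\,f\,d\mu .$$
Both maxima in Theorem 3 have bounded variance, by Gaussian concentration. It suffices to show that their means are asymptotic to $\sqrt{2H}\int\sqrt f\,d\mu$.

**Lemma 1.** *Let $\rho=(L-\log2)/n$. For each $a\in\mathcal P$, the function $A$ is uniformly within $\eta$ of $\pm e^{\mathrm i\{\nu\omega+\psi(\omega)\}}$, where $\nu\in\{1,\ldots,n\}$ and*
$$\psi(\omega)=\sum_{k\ge1}\psi_k\sin k\omega,\qquad\sum_{k\ge1}\psi_k^2\sinh^2(k\rho)\le CL^2.\tag{S.6}$$

*Proof.* Let $P(z)=\sum_ta_tz^t$. On the annulus $|\log|z||\le\rho$, a Laurent polynomial with powers in $[-n,n]$ is bounded by $e^{n\rho}=1/(2\eta)$ times its maximum on the unit circle. On that annulus, therefore, $|P(z)P(1/z)-1|\le1/2$ and $|P(z)|\le e^L$. Hence $e^{-L}/2\le|P|\le e^L$ there.

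We may thus write $P(z)=\pm z^\nu\exp(\sum_{k\in\mathbb Z}c_kz^k)$, where the $c_k$ are real and $\nu$ counts the zeros in the unit disc. Put $\psi_k=c_k-c_{-k}$. Then
$$\log|P(e^{\rho+\mathrm i\omega})|-\log|P(e^{-\rho+\mathrm i\omega})|=2\nu\rho+2\sum_{k\ge1}\psi_k\sinh(k\rho)\cos k\omega .$$
The left side is $O(L)$, so Parseval's identity gives (S.6). Finally, $||A|-1|\le\eta$. ∎

The next lemma localizes the entropy bound of Kolmogorov and Tikhomirov (1959) for analytic functions. It uses the trace argument of Landau (1967).

**Lemma 2.** *Fix an interval $I\subset[0,\pi]$. For $1/L\le\delta\le1$, the set $\{A1_I:a\in\mathcal P\}$ contains a $\delta$-net in $L^2(\mu)$ whose log-cardinality is at most*
$$\frac{n\mu(I)}{2L}\log^2(L/\delta)+o(H).$$

*Proof.* The choices of sign and $\nu$ cost $\log(2n)=o(H)$, and $\eta\le\delta/4$. It therefore suffices to cover the set (S.6), restricted to $I$, by balls of radius $\delta/4$.

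Let $D=\lceil1/\rho\rceil\sim n/L$. Split the indices into bands $iD<k\le(i+1)D$, $i\ge0$. For $i\ge1$, the part of $\psi$ in band $i$ has norm at most $CLe^{-i}$. For a suitable integer $\Lambda=\log(L/\delta)+O(1)$, the bands beyond $\Lambda$ have total norm at most $\delta/8$. We cover each remaining band to accuracy $\delta'=\delta/(8\Lambda+8)$.

Band $0$ lies in an ellipsoid with semi-axes $CLD/k$, $k\le D$. A volume comparison bounds its log covering number by $\sum_{k\le D}\log\{CLD/(k\delta')\}=O(D\ell)=o(H)$.

For band $i\ge1$, let $M$ be the corresponding diagonal block of the infinite matrix
$$M_{kl}=2\int_I\sin k\omega\,\sin l\omega\,d\mu,\qquad k,l\ge1 .$$
The infinite matrix is an orthogonal projection. Also $M_{kk}=\mu(I)+O(1/k)$, and $|M_{kl}|\le C/|k-l|$ for $k\ne l$. Hence $\operatorname{tr}M=D\mu(I)+O(1)$, and
$$\operatorname{tr}(M-M^2)=\sum_{k\in\text{band}}\ \sum_{l\notin\text{band}}M_{kl}^2=O(\log n).$$

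On $[0,1]$ we have $1\{x>L^{-5}\}\le x+L^5x(1-x)$. Since $L\le n^{1/7}$, at most $\{\mu(I)+o(1)\}D$ eigenvalues of $M$ exceed $L^{-5}$. The other eigenspaces contribute at most $CL^{-3/2}\le\delta'/2$ to the norm on $I$. Covering a ball of radius $CLe^{-i}$ in the leading eigenspaces bounds the log covering number of the band by
$$\{\mu(I)+o(1)\}D\{\Lambda-i+O(\log\ell)\}.$$
Sum over $1\le i\le\Lambda$. ∎

Now approximate $A1_I$ by points $A_1$ and $A_2$ of the nets with $\delta=1/\ell$ and $\delta=1/L$. These nets have log-cardinalities at most $\{\mu(I)+o(1)\}H$ and $CH$, respectively. The Gaussian maximal inequality gives
$$\mathrm E\max G(A_1)\le\Big[2\{\mu(I)+o(1)\}H\int_If\,d\mu\Big]^{1/2},\qquad \mathrm E\max G(A_2-A_1)\le C\sqrt H/\ell .$$
The remainders $A1_I-A_2$ lie in a ball of radius $1/L$ in an $n$-dimensional space. They contribute at most $C\sqrt n/L=o(\sqrt H)$.

Sum over a fixed partition of $[0,\pi]$, and then let its mesh tend to zero. This gives
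$$\mathrm E\max_{a\in\mathcal P}a^\top r\le\{1+o(1)\}\sqrt{2H}\int\sqrt f\,d\mu .$$

The same three steps with $I=[0,\pi]$ apply to any sub-Gaussian vector. Under Condition 1(i), w.h.p.,
$$\max_{a\in\mathcal P}a^\top X_j\le C\sqrt H.\tag{S.7}$$

### S5. Proof of Theorem 3: lower bound

Set
$$m=\lceil n\ell/L\rceil,\qquad \nu=\lceil n/\ell\rceil,\qquad B=L/\ell^3,\qquad R=e^{(1+4/\ell)L/n}.$$
Note that $H\sim m\ell/2$. For independent standard normal variables $\zeta_k$, define
$$\varphi(z)=\frac B{2\sqrt m}\sum_{k=1}^m\zeta_k(z/R)^k,\qquad\psi(\omega)=2\operatorname{Im}\varphi(e^{\mathrm i\omega}),\qquad E_\psi(\omega)=e^{\mathrm i\{\nu\omega+\psi(\omega)\}}.$$
Let $\Pi$ be the law of $\psi$, and let $\mathcal G_0=\{\max_{|z|\le R}|\varphi|\le2B\}$.

By Bernstein's inequality for polynomials, this maximum is at most twice the maximum over $7m$ equally spaced points of $|z|=R$. At each point, the real and imaginary parts of $\varphi$ have variance at most $B^2/4$. For centered Gaussian vectors, $\mathbb P(\bigcap_i\{|Y_i|\le c_i\})\ge\prod_i\mathbb P(|Y_i|\le c_i)$ (Šidák, 1967). Taking $c_i=B/2$ gives $\Pi(\mathcal G_0)\ge e^{-Cm}$.

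We first realize these phases by flat polynomials.

**Lemma 3.** *Let $\vartheta=e^{-L/(2\ell^2)}$. For each $\psi\in\mathcal G_0$, there is $a_\psi\in\mathcal P$ with $\sup_\omega|A_\psi-E_\psi|\le C\vartheta$. Moreover,*
$$\mathrm E\sup_{\psi\in\mathcal G_0}|G(A_\psi-E_\psi)|=o(\sqrt H).$$

*Proof.* We use a bound of Babenko (1958). Let $g=\sum c_kz^k$ be analytic and bounded by $C_g$ on $|z|\le R_1$, and let $b=R_2/R_1<1$. Then the polynomial
$$\sum_{k<q}c_k\{1-b^{2(q-k)}\}z^k$$
is within $C_gb^q$ of $g$ on $|z|\le R_2$. Indeed, on $|z|=R_2$ the difference is $b^q\sum_kc_kR_1^kb^{|k-q|}e^{\mathrm ik\omega}$, a convolution with a modulated Poisson kernel.

Apply this to $e^{-\varphi}$ with radii $R$ and $R'=e^{(1+3/\ell)L/n}$. We obtain a real polynomial $Q$ of degree less than $\nu$ such that
$$|Qe^\varphi-1|\le e^{4B-L/\ell^2}\le\vartheta\quad\text{on }|z|\le R'.$$
In particular, $|Q|$ and $1/|Q|$ are at most $2e^{2B}$ there.

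Apply the bound again, to $1/Q$ with radii $R'$ and $1$. This gives a real polynomial $S$ of degree less than $n-\nu$ such that, on the unit circle,
$$|QS-1|\le4\exp\{4B-(1+3/\ell)(1-2/\ell)L\}=o(\eta).$$

The polynomial $P(z)=z^\nu Q(1/z)S(z)$ has powers in $\{1,\ldots,n\}$. On the circle it equals $z^\nu(\overline Q/Q)QS$. Hence $|P|=1+o(\eta)$ and $P=E_\psi+O(\vartheta)$. Normalizing its coefficients gives $a_\psi$.

The Fourier coefficients of $A_\psi-E_\psi$ with $|t|\le n$ have norm $O(\vartheta)$. The function $e^{\varphi(z)-\varphi(1/z)}$ is bounded by $e^{4B}$ on $R^{-1}\le|z|\le R$. By Parseval's identity on the two boundary circles, the coefficients with $kn<|t|\le(k+1)n$ have norm at most $2e^{4B-kL/2}$ for each $k\ge1$. Cauchy–Schwarz on each block bounds the expectation by $C\sqrt n\,\vartheta=o(\sqrt H)$. ∎

Partition $[0,\pi]$ into $J=\lceil m\sqrt\ell\rceil$ equal cells, and put $\tau=m\ell$. Thus $m=o(J)$, $J=o(\tau)$ and $J=o(H)$. The next lemma shows that matching a given derivative on part of the circle costs a proportional part of the entropy.

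**Lemma 4.** *For every fixed continuous function $y$ and every union $U$ of cells,*
$$\Pi(|\psi'-y|\le\tau\text{ on }U)\le\exp\{-H\mu(U)+CJ\}.$$

*Proof.* The covariance operator $\mathcal K$ of $\psi'$ has eigenfunctions $\sqrt2\cos k\omega$ and eigenvalues $\lambda_k=k^2B^2R^{-2k}/(2m)$, $k\le m$. Put $w=m/\tau^2$. By Markov's inequality and the Gaussian Laplace transform, the probability is at most
$$e^{m/2}\,\mathrm E\exp\Big\{-\frac w2\int_U(\psi'-y)^2d\mu\Big\}\le e^{m/2}\det(\mathrm{Id}+w1_U\mathcal K1_U)^{-1/2}.$$
Apply Jensen's inequality in an eigenbasis of $1_U\mathcal K1_U$ on $L^2(U)$. It shows that the log-determinant is at least
$$\operatorname{tr}\{1_U\log(\mathrm{Id}+w\mathcal K)\}=\sum_{k\le m}\log(1+w\lambda_k)\Big\{\mu(U)+\int_U\cos2k\omega\,d\mu\Big\}.$$
Since $\log(1+w\lambda_k)\le C\ell$, Bessel's inequality bounds the cosine terms by $C\ell\sqrt m=O(J)$ in total. Finally,
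$$\frac12\sum_{k\le m}\log(w\lambda_k)=\log\frac{m!}{m^m}+m\log\frac B{\sqrt2\,\ell}-\frac{m(m+1)}2\log R=H+O(m\log\ell),$$
and $m\log\ell=O(J)$. ∎

*Slow and fast cells.* Suppose $\phi'$ is a cosine polynomial of degree at most $m$. Call a cell *slow* for $\phi$ if $|\phi'|\le\tau$ on it. Call any other cell *fast* if $|\phi'|\ge\tau$ and $\phi'$ is monotone on it.

A cell that is neither contains in its interior an isolated solution of $\phi'=\pm\tau$ or $\phi''=0$. There are at most $3m$ such cells. On a fast cell $I$, integration by parts gives
$$\Big|\int_I\cos\phi\,d\mu\Big|\le C/\tau=O(\ell^{-1/2})\,\mu(I).\tag{S.8}$$

*Small coefficients.* The $t$th coefficient of $E_\psi$ is $\int\cos\phi_t\,d\mu$, where $\phi_t=\psi+(\nu-t)\omega$. Remove from $\mathcal G_0$ every $\psi$ for which the slow cells of some $\phi_t$, $1\le t\le n$, have total measure at least $\ell^{-1/4}/2$. By Lemma 4, the removed set has probability at most
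$$n2^J\exp(-H\ell^{-1/4}/2+CJ)\le\exp(-cm\ell^{3/4}).$$
The remaining set $\mathcal G$ therefore has $\Pi(\mathcal G)\ge e^{-Cm}=e^{-o(H)}$. For $\psi\in\mathcal G$, Lemma 3 and (S.8) give $|a_\psi|_\infty\le\ell^{-1/4}/2+O(\ell^{-1/2})$. Thus $a_\psi\in\mathcal P'$.

*Second moment.* For each cell $I$, put $\sigma_I^2=\int_If\,d\mu$ and $G_I(\psi)=G(E_\psi1_I)/\sigma_I$. For fixed $\psi$, these are independent standard normal variables. Let $u=\sqrt{2H/J}$, which tends to infinity, and let
$$q=1-\Phi(u)=e^{-\{1+o(1)\}H/J}.$$
Define
$$Z=\Pi\{\psi\in\mathcal G:\ G_I(\psi)\ge u\text{ for every cell }I\}.$$
Then $\mathrm EZ=\Pi(\mathcal G)q^J$.

For fixed $\psi$ and $\tilde\psi$, the pairs $(G_I(\psi),G_I(\tilde\psi))$ are independent across cells. Their correlations are $\sigma_I^{-2}\int_I\cos(\psi-\tilde\psi)f\,d\mu$.

On cells that are fast for $\psi-\tilde\psi$, these correlations are uniformly $o(1)$. This follows from (S.8), because $f$ is positive and uniformly continuous. Considering the sum of the two variables shows that both exceed $u$ with probability at most $q^2e^{o(H/J)}$. On any other cell, this probability is at most $q=q^2e^{\{1+o(1)\}H/J}$.

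At most $3m=o(J)$ cells are neither slow nor fast. Sum over the possible unions $U$ of slow cells, and apply Lemma 4 with $y=\tilde\psi'$. We obtain
$$\mathrm EZ^2\le q^{2J}e^{o(H)}\sum_Ue^{H\mu(U)}e^{-H\mu(U)+CJ}=q^{2J}e^{o(H)}.$$
Therefore $\mathbb P(Z>0)\ge(\mathrm EZ)^2/\mathrm EZ^2\ge e^{-o(H)}$. On this event,
$$Y:=\sup_{\psi\in\mathcal G}G(E_\psi)\ge u\sum_I\sigma_I\ge\sqrt{2H}\int\sqrt f\,d\mu .$$

We finish by combining the second moment bound with concentration, a device due to Frieze (1990). Gaussian concentration gives $\mathbb P(Y\ge\mathrm EY+x)\le e^{-cx^2}$ for $x\ge0$. It follows that
$$\mathrm EY\ge\sqrt{2H}\int\sqrt f\,d\mu-o(\sqrt H).$$
By Lemma 3, the same bound holds for $\mathrm E\max_{\mathcal P'}a^\top r$. Together with Section S4, this proves Theorem 3. ∎

### S6. Proof of Theorem 4

By (S.7), w.h.p. every balanced $\eta$-flat $a$ satisfies
$$1\le a^\top X_j+c_b\sqrt{\log p}\,|a|_2\le C\sqrt H\,|a|_2 .$$
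This proves (i).

Under the assumptions of (ii), Theorem 3 and (S.2) give $1\le\{1+o_{\mathbb P}(1)\}\sqrt{2H/V_f}\,|a|_2$ for all such $a$. Conversely, let $a^\circ$ maximize $a^\top r$ over $\mathcal P'$. By (S.3), the weights $a^\circ/(r^\top a^\circ)$ are balanced w.h.p. They are $\eta$-flat, satisfy the added constraint, and have squared norm $\{V_f+o_{\mathbb P}(1)\}/(2H)$. Since $n/(2H)=L/\ell^2$, part (ii) follows.

For (iii), $\tilde a$ is a function of $X$. Flatness gives (a) and (b) for $\tilde a/|\tilde a|_2$, and the added constraint gives (c). Theorem 1 and (S.1) apply under Condition 2.

In the Gaussian case, given $X$, the variable $\tilde a^\top\epsilon/(\sigma|\tilde a|_2)$ is normal with variance in $[1-\eta,1+\eta]$. Also $\operatorname{Var}(|\epsilon|_2^2/n\mid X)=2\sigma^4|\Gamma_n|_F^2/n^2=o_{\mathbb P}(1)$. So (S.1) applies again. ∎

## References

Adamek, R., Smeekes, S. and Wilms, I. (2023). Lasso inference for high-dimensional time series. *J. Econometrics*, 235:1114–1143.

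Babenko, K. I. (1958). Best approximations to a class of analytic functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 22:631–640.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 43:1535–1567.

Bombieri, E. and Bourgain, J. (2009). On Kahane's ultraflat polynomials. *J. Eur. Math. Soc.*, 11:627–703.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.*, 32:1985–2028.

Chernozhukov, V., Härdle, W. K., Huang, C. and Wang, W. (2021). Lasso-driven inference in time and space. *Ann. Statist.*, 49:1702–1735.

Erdélyi, T. (2001). The phase problem of ultraflat unimodular polynomials: the resolution of the conjecture of Saffari. *Math. Ann.*, 321:905–924.

Frieze, A. M. (1990). On the independence number of random graphs. *Discrete Math.*, 81:171–175.

Hamadou, M.-A., Longla, M., Muia, M. N. and Hasan, M. (2026). Random weighting inference for linear regression under serial dependence of unknown form. arXiv:2605.20634.

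Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 15:2869–2909.

Kahane, J.-P. (1980). Sur les polynômes à coefficients unimodulaires. *Bull. London Math. Soc.*, 12:321–342.

Kassam, S. A. and Poor, H. V. (1985). Robust techniques for signal processing: a survey. *Proc. IEEE*, 73:433–481.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14(2):3–86.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117:37–52.

Liu, Z., Jia, S. and Guo, X. (to appear). Statistical inference for high-dimensional time dependent linear models with knowledge transfer. *Statistica Sinica*. doi:10.5705/ss.202025.0335.

Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 40:1637–1664.

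Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory*, 56:3491–3501.

Peligrad, M. and Utev, S. (1997). Central limit theorem for linear processes. *Ann. Probab.*, 25:443–456.

Peligrad, M. and Wu, W. B. (2010). Central limit theorem for Fourier transforms of stationary processes. *Ann. Probab.*, 38:2009–2022.

Robinson, P. M. (1998). Inference-without-smoothing in the presence of nonparametric autocorrelation. *Econometrica*, 66:1163–1182.

Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. *Ann. Statist.*, 25:77–104.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62:626–633.

Xia, J., Chen, Y. and Guo, X. (2024). Inference for high-dimensional linear models with locally stationary error processes. *J. Time Series Anal.*, 45:78–102.

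Yuan, P. and Guo, X. (2022). High-dimensional inference for linear model with correlated errors. *Metrika*, 85:21–52.

Zhang, Z., Ding, P., Zhou, W. and Wang, H. (2024). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. arXiv:2410.05567.
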